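\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,url}
\usepackage{palatino}
\newcommand{\KH}{K^{\mathbf{0'}}}
\newcommand{\pa}{\mathrm{pa}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Ideal limits and universal elements of upper semicomputable sumtests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An independence test is a non-negative function $e$ on pairs of bitstrings with
\[
  \sum m(x)m(y)e(x,y)\le 1\,,
\]
where $m$ is the universal lower semicomputable semimeasure. The upper semicomputable independence tests form a hierarchy without a largest element. We compare this hierarchy with the algorithmic mutual information $I(x;y)$. For every such test and all strings of length at most $n$,
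\[
  \log e(x,y)\le 2I(x;y)+K(e)+O(\log n)\,,
\]
where $K(e)$ is the complexity of the test. The factor $2$ is optimal, already for a single test. It can be replaced by $1$ if one of the strings is incompressible or has only $O(\log n)$ bits of information about the Halting problem.

For the causal hypothesis given by a fixed directed acyclic graph, the analogous bound holds if and only if every unshielded triple is a collider. For all other graphs, and in particular for conditional independence, some test is exponentially large on data of at most logarithmic deficiency.

Finally, we show that a positive lower semicomputable semimeasure $P$ can have a universal upper semicomputable sumtest. For a computable integer function $\rho\ge1$, such a $P$ with $P(x)\ge\Omega(2^{-|x|}/\rho(|x|))$ exists if and only if $\rho$ eventually exceeds every polynomial.
\end{abstract}

\noindent\textsc{Keywords:} Kolmogorov complexity -- sumtest -- mutual information -- conditional independence -- universal test

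\section{Introduction}

A \emph{semimeasure} is a non-negative real function $P$ on strings, or on tuples of strings, whose values add up to at most $1$. A non-negative real function $e$ is a \emph{sumtest} for $P$ if
\[
  \sum_x P(x)e(x)\le 1\,.
\]
A large value $e(x)$ is evidence that $x$ was not drawn from $P$. We say that $f$ \emph{dominates} $g$ if $g\le cf$ for some constant $c$. A member of a class of functions is \emph{universal} if it dominates all members.

Let $m$ be a universal lower semicomputable semimeasure. Many composite hypotheses are also represented by a single lower semicomputable semimeasure~\cite{Influence}. For example, $m(x)m(y)$ is universal among the output distributions of two independent randomized algorithms, and its sumtests are called \emph{independence tests}. Compression suggests measuring the evidence against $P$ by the \emph{deficiency}
\[
  d_P(x)=\log\frac{m(x)}{P(x)}\,.
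\]
For positive computable $P$, the function $2^{d_P}$ is a universal lower semicomputable sumtest~\cite{LiVitanyi}. For $m(x)m(y)$, the deficiency equals the mutual information $I(x;y)=K(x)+K(y)-K(x,y)$ up to a constant~\cite{Levin84}. Here $K$ is prefix complexity.

For noncomputable $P$, the relation between sumtests and deficiency is less clear. It was studied by Bauwens and Terwijn~\cite{BT} and by Bauwens~\cite{Bauwens}, who obtained the following results.
\begin{itemize}
\item For both $m(x)$ and $m(x)m(y)$, all lower semicomputable sumtests are bounded, while some upper semicomputable ones are not~\cite{BT}.
\item There is no universal upper semicomputable sumtest for $m(x)m(y)$~\cite{BT}, nor for $m$~\cite[Corollary~7]{Bauwens}.
\item Every upper semicomputable sumtest for $m$ is $O(n\log^2 n)$ on strings of length $n$~\cite[Theorem~3]{Bauwens}.
\end{itemize}
From now on, \emph{test} means upper semicomputable sumtest. Two questions motivate~\cite{Bauwens}. Do better and better tests, for instance for independence, approach an ideal limit or a universal element? And are tests pathological, in the sense that they reject data against which compression finds no evidence?

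The last result in the list answers the second question for $m$. For independence, the proof of~\cite[Corollary~2]{Bauwens} gives $\log e(x,y)\le K(x)+K(y)-\KH(x,y)+O(1)$, where $\KH$ is complexity relative to the Halting problem. This bound still allows a test to be exponentially large on strings without mutual information.

To compare all tests at once, we charge each test for its complexity $K(e)$ and define the \emph{ideal limit} as
\[
  T_P(x)=\sup\left\{2^{-K(e)}e(x): e\text{ is a test for }P\right\}.
\]
This function dominates every test, and it is a sumtest because $\sum_e2^{-K(e)}\le1$. Suppose that $P$ is lower semicomputable and positive. The function that equals $1/P(x)$ at $x$ and vanishes elsewhere is a test of complexity at most $K(x)+O(1)$. Hence
\begin{equation}\label{eq:lower}
  \log T_P(x)\ge d_P(x)-O(1)\,.
\end{equation}

Our main result concerns the ideal limit $T(x,y)$ of the independence tests. For strings of length at most $n$ we show that
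\[
  I(x;y)-O(1)\;\le\;\log T(x,y)\;\le\;\min\{2I(x;y),\,n\}+O(\log n)\,,
\]
and that all pairs of values allowed by these inequalities occur, up to $O(\log n)$ (Theorems~\ref{th:upper} and~\ref{th:lower}). Thus an independence test can only be superpolynomially large when the mutual information is superlogarithmic, but it may count this information twice. If one of the strings is incompressible, or has only logarithmic information about the Halting problem, then $\log T$ and $I$ agree up to $O(\log n)$. The introduction of~\cite{Bauwens} describes $I(x;y)$ as the limit of the hierarchy of independence tests. Theorem~\ref{th:lower} shows that this cannot be read as an upper bound for all pairs: the logarithm of one fixed test exceeds $I(x;y)$ by $n/2-O(\log n)$ on some pairs.

We then consider all hypotheses given by a causal graph without hidden variables, as in the algorithmic Markov condition of Janzing and Sch\"olkopf~\cite{JS}. For a fixed graph, the least $\gamma\ge0$ with $\log T_P\le\gamma d_P+O(\log n)$ is $0$, $2$ or $\infty$, and a local condition on the graph decides which (Theorem~\ref{th:graphs}). Conditional independence belongs to the last case: a test can be exponentially large where the deficiency is bounded. The same happens for the absence of directed influence between time series, the second example of a composite hypothesis in~\cite{Bauwens}.

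The last section is about universal tests. We show that there is none if $P(x)\ge2^{-|x|}/\mathrm{poly}(|x|)$. This covers the two known cases and, in a version for tuples, all hypotheses above (Theorem~\ref{th:none}). The condition is sharp. If the polynomial is replaced by any computable superpolynomial function, then some lower semicomputable $P$ satisfies the bound and does have a universal test (Theorem~\ref{th:exists}).

\medskip
\emph{Conventions.} Logarithms are binary. We fix a standard numbering $e^1,e^2,\dots$ of the upper semicomputable functions with values in $[0,\infty]$, and let $K(e)=\min\{K(i):e^i=e\}$. The approximations $e^i_t$ are uniformly computable, take rational values or $\infty$, and decrease to $e^i$. All tests that we construct have finite computable upper bounds, so the results also hold if such a bound is required in the definition.

We use the coding theorem $-\log m(x|y)=K(x|y)+O(1)$, symmetry of information, and the standard inequality
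\begin{equation}\label{eq:common}
  K(s)\le K(s|a)+K(s|b)+I(a;b)+O(\log n)
\end{equation}
for objects $s,a,b$ of complexity $O(n)$; see~\cite{LiVitanyi,SUV}. In estimates we assume $n\ge2$, and $f\lesssim g$ means $f\le n^{O(1)}g$. Implicit constants may depend on the hypothesis, but not on the test, the data or the stage of an approximation.

\section{Upper bound for independence tests}\label{sec:upper}

\begin{theorem}\label{th:upper}
For all strings $x,y$ of length at most $n$, we have $\log T(x,y)\ge I(x;y)-O(1)$ and
\[
 \log T(x,y)\le I(x;y)+\min\left\{I(x;y),\ |y|-K(y),\ K(y)-\KH(y)\right\}+O(\log n)\,.
\]
In particular, $\log T(x,y)\le\min\{2I(x;y),|y|\}+O(\log n)$.
\end{theorem}

The proof has three steps. First, a test is bounded by the dependence that is visible at some stage of the approximation of $m$, and for a price of $K(s)$ bits this stage can be taken after any given $s$. Second, the visible dependence is at most $I(x;y)$ as soon as \emph{one} of the two strings has been compressed. Third, if both strings are compressed late, then both describe a late stage, and its complexity is part of their mutual information.

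We work with tuples, since the same steps are needed in Section~\ref{sec:graphs}. Fix a finite set $V$. Let $X_n$ be the set of tuples $x=(x_v)_{v\in V}$ of strings of length at most $n$, and let $x_A$ be the restriction of $x$ to $A\subseteq V$. Let $m_t$ be a computable rational approximation that increases to the universal semimeasure on tuples. We may assume that
\begin{equation}\label{eq:start}
  m_0(x)\ge\Omega\Big(\prod_{v\in V}2^{-|x_v|}/(|x_v|+1)^2\Big)\,.
\end{equation}
The first step uses the pigeonhole argument of~\cite[Theorem~3]{Bauwens}, started from an arbitrary stage.

\begin{proposition}\label{prop:stage}
Let $P$ be a semimeasure on tuples. Let $R_t(x)\ge0$ be a rational number that is computable from $t$, $n$ and $x\in X_n$, and assume $R_t(x)\lesssim P(x)$. Then for all large $n$, all tests $e$ for $P$, all $s$ and all $x\in X_n$, there is a $t\ge s$ such that
\[
  e(x)R_t(x)\lesssim 2^{K(e)+K(s)}\,m_t(x)\,.
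\]
\end{proposition}

\begin{proof}
After dividing by a power of $n$, we may assume that $R_t\le P$. For each $n$ and each prefix-free program $p$ that outputs a pair $(i,s)$, we try to compute stages $t_0<t_1<\dots$ and functions $w_0,w_1,\dots$ supported on $X_n$. Let $t_0=s$. Given $t_j$, search for the first $u$ such that $e^i_u$ is finite on $X_n$ and the sum of
\[
  w_j(x)=e^i_u(x)R_{t_j}(x)
\]
over $X_n$ is at most $2$. Then search for the first $t_{j+1}>t_j$ such that
\begin{equation}\label{eq:wait}
  m_{t_{j+1}}(x)\ge\frac{2^{-|p|}\,w_j(x)}{n^3(j+1)^2}\qquad\text{for all }x\in X_n\,.
\end{equation}

We check that these searches end. Consider
\[
  Q(x)=\sum_{p,n,j}\frac{2^{-|p|}\,w_j(x)}{n^2(j+1)^2}\,,
\]
where the sum is over all triples for which $w_j$ is defined. This function is lower semicomputable and has a finite sum, so $Q<cm$ for a constant $c$. Hence for $n\ge c$, the second search ends whenever the first one does. If $e^i$ is a test for $P$, the first search also ends, because $X_n$ is finite and $\sum e^iR_{t_j}\le1$.

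Now let $n\ge c$. Choose $p$ with output $(i,s)$ such that $e^i=e$ and $|p|\le K(e)+K(s)+O(1)$. By~\eqref{eq:start}, all values $m_t(x)$ lie between $2^{-O(n)}$ and $1$. So there is a $j\le O(n)$ with $m_{t_{j+1}}(x)\le2m_{t_j}(x)$. For this $j$, inequality~\eqref{eq:wait} gives
\[
  e(x)R_{t_j}(x)\le w_j(x)\le 2^{|p|+1}n^3(j+1)^2\,m_{t_j}(x)\,.\qedhere
\]
\end{proof}

The restriction to large $n$ is harmless below, because $n$ is only an upper bound for the lengths. For disjoint $A,B\subseteq V$ and $x\in X_n$, define the marginal, the conditional and the mutual information at stage $t$:
\begin{gather*}
  M_t(x_A)=\sum\left\{m_t(y):y\in X_n,\ y_A=x_A\right\},\qquad
  M_t(x_B|x_A)=\frac{M_t(x_{A\cup B})}{M_t(x_A)}\,,\\
  I_t(x_A;x_B)=\log\frac{M_t(x_{A\cup B})}{M_t(x_A)M_t(x_B)}\,.
\end{gather*}
A marginal of $m$ is a lower semicomputable semimeasure, and $x_A$ can be completed by empty strings to a tuple in $X_n$. Therefore
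\begin{equation}\label{eq:marginal}
  \lim_tM_t(x_A)=\Theta(m(x_A))\qquad\text{and}\qquad M_t(x_A)\gtrsim\prod_{v\in A}2^{-|x_v|}\,.
\end{equation}
Also $M_t(x_V)=m_t(x)$ and $M_t(x_\emptyset)=\Theta(1)$.

The second step is the usual proof of symmetry of information, applied to all stages simultaneously. A related chain rule for busy beaver time bounds is given in~\cite{Bedard}.

\begin{lemma}\label{lem:conditional}
For all disjoint $A,B$, all $t$ and all $x\in X_n$, we have $M_t(x_B|x_A)\lesssim m(x_B|x_A)$. Consequently,
\begin{equation}\label{eq:visible}
  I_t(x_A;x_B)\le-\log M_t(x_B)-K(x_B|x_A)+O(\log n)\,.
\end{equation}
\end{lemma}

\begin{proof}
For $j\ge0$ let
\[
  Q(x_B|x_A,n,j)=2^j\sup\left\{M_u(x_{A\cup B}):M_u(x_A)\le2^{-j}\right\},
\]
where the supremum is over stages $u$, and is $0$ if no stage qualifies. This function is lower semicomputable. The stages that qualify do not depend on $x_B$, and $M_u$ increases with $u$. So the sum of $Q$ over $x_B$ is at most $1$, and universality gives $Q\le O(n^2(j+1)^2)\,m(x_B|x_A)$. Choose $j$ with $2^{-j-1}<M_t(x_A)\le2^{-j}$. Then $j\le O(n)$ and $M_t(x_B|x_A)\le2Q(x_B|x_A,n,j)$.
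\end{proof}

For the third step we need a form of a known fact: strings that are compressed late contain the same information about the Halting problem (see~\cite{msoph,VS}).

\begin{lemma}\label{lem:late}
Given a number $\tau$, choose $s\ge\tau$ with minimal complexity $k=K(s)$. Then $K(s|u)\le O(\log(k+2))$ for every number $u\ge\tau$, and $\KH(s)\le O(\log(k+2))$.
\end{lemma}

\begin{proof}
The running time of a halting program $p$ has complexity at most $|p|+c$, for a constant $c$. So all halting programs of length less than $k-c$ halt in fewer than $\tau$ steps. Let $z$ be the first string that none of them outputs. Then $K(z)\ge k-c$, and $z$ can be computed from $k$ and any $u\ge\tau$.

Taking $u=s$, we find $K(s,z)\le k+O(\log(k+2))$. By symmetry of information, $K(s|z)\le O(\log(k+2))$. The first claim follows by passing from $u$ to $z$ and from $z$ to $s$. For the second, let $u$ be the largest number of complexity at most $k$. Then $u\ge\tau$, and $u$ can be computed from $k$ with the oracle.
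\end{proof}

\begin{lemma}\label{lem:settle}
For all disjoint $A,B$ and all $x\in X_n$ there is an $s$ such that
\[
  I_t(x_A;x_B)\le I(x_A;x_B)+O(\log n)\qquad\text{for all }t\ge s\,,
\]
and
\[
  K(s)\le\min\left\{I(x_A;x_B),\ K(x_B)-\KH(x_B)\right\}+O(\log n)\,.
\]
\end{lemma}

\begin{proof}
Let $\tau_A$ be the first $t$ with $M_t(x_A)\ge2^{-K(x_A)-c}$. By~\eqref{eq:marginal} it exists if the constant $c$ is large enough. It can be computed from $x_A$, $n$ and $K(x_A)$, so $K(\tau_A|x_A)\le O(\log n)$. Define $\tau_B$ in the same way, and let $\tau=\min\{\tau_A,\tau_B\}$.

If $t\ge\tau_B$, then~\eqref{eq:visible} gives
\[
  I_t(x_A;x_B)\le K(x_B)-K(x_B|x_A)+O(\log n)\le I(x_A;x_B)+O(\log n)\,.
\]
Both $I_t$ and $I$ are symmetric, so $I_t(x_A;x_B)\le I(x_A;x_B)+O(\log n)$ also holds if $t\ge\tau_A$. Thus it holds for all $t\ge\tau$.

Choose $s\ge\tau$ as in Lemma~\ref{lem:late}, and note that $K(s)\le K(\tau)\le O(n)$. With $u=\tau_A$ and $u=\tau_B$, the lemma shows that $K(s|x_A)$ and $K(s|x_B)$ are $O(\log n)$. Now~\eqref{eq:common} gives $K(s)\le I(x_A;x_B)+O(\log n)$. Finally, since $\KH(s)$ and $K(s|x_B)$ are $O(\log n)$, symmetry of information gives
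\[
  \KH(x_B)\le K(x_B|s)+O(\log n)\le K(x_B)-K(s)+O(\log n)\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
The lower bound is~\eqref{eq:lower}. For the upper bound, let $V$ have two elements and let $R_t(x,y)$ be the product of the two marginals at stage $t$. By~\eqref{eq:marginal}, $R_t(x,y)\le O(m(x)m(y))$. Proposition~\ref{prop:stage} shows that for every $s$,
\[
  \log T(x,y)\le K(s)+\sup_{t\ge s}I_t(x;y)+O(\log n)\,.
\]
The number $s$ of Lemma~\ref{lem:settle} gives the first and the third term of the minimum. For the second term take $s=0$. By~\eqref{eq:marginal} and~\eqref{eq:visible}, we have for all $t$
\[
  I_t(x;y)\le|y|-K(y|x)+O(\log n)\le I(x;y)+|y|-K(y)+O(\log n)\,.
\]
The last claim follows from $I(x;y)\le K(y)+O(1)$.
\end{proof}

\emph{Remark.} The term $O(\log n)$ cannot be replaced by a constant. If $e$ is an unbounded test for $m$, then $(x,y)\mapsto e(x)$ is an independence test that is unbounded on pairs with empty $y$.

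\section{Construction of large independence tests}\label{sec:lower}

The examples in this section and the next remove elements from a set in batches. This device is common in constructions of non-stochastic strings; see~\cite{VS}.

Let $Q$ be a lower semicomputable semimeasure on a finite set. Suppose that we can enumerate a subset, whose elements are called \emph{heavy}. The following process is called \emph{pruning with parameter $k$}. Initially, $S$ is the whole set. Whenever the heavy elements found so far in $S$ are seen to have total weight above $2^{-k}$, we remove all of them from~$S$.

\begin{lemma}\label{lem:prune}
The set $S$ changes fewer than $2^k$ times. Its final version contains all elements that are not heavy, and its heavy elements have total weight at most $2^{-k}$. It can be computed from a program for the process and the number of changes.
\end{lemma}

\begin{proof}
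Each change removes only heavy elements, of total weight more than $2^{-k}$. If the remaining heavy elements had weight above $2^{-k}$, this would be seen at some stage and cause another change. To compute the final set, run the process until the last change.
\end{proof}

\begin{theorem}\label{th:lower}\leavevmode
\begin{enumerate}
\item[(a)] There is an independence test $e$ such that for every $k\ge2$, some string $x$ of length $2k$ satisfies
\[
  I(x;x)=k+O(\log k)\qquad\text{and}\qquad\log e(x,x)\ge2k-O(\log k)\,.
\]
\item[(b)] For all integers $0\le a\le b\le\min\{2a,n\}$ there is a string $x$ of length at most $n$ with $I(x;x)=a+O(\log n)$ and $\log T(x,x)=b+O(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (b). Let $k=b-a$ and $l=2a-b$, so that $k+l=a$ and $2k+l=b$. By averaging, there is a string $r$ of length $l$ with $\sum_{|u|=2k}m(ur)\le2^{-l}$. Then $Q(u)=2^lm(ur)$ is a semimeasure on the strings of length $2k$. Call $u$ heavy if $Q(u)>2^{-2k}$. Not all strings are heavy, so pruning with parameter $k$ ends with a non-empty set $S$. Separating the heavy strings from the others, we get
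\[
  \sum_{u\in S}Q(u)^2\le(2^{-k})^2+2^{-2k}\sum_uQ(u)\le2^{-2k+1}\,.
\]
Let $e_{k,r}(ur,ur)=2^{2k+2l-1}$ for $u\in S$, and let $e_{k,r}$ vanish elsewhere. This function is upper semicomputable, and by the inequality above it is an independence test. Its complexity is at most $l+O(\log n)$.

Let $u$ be the first element of $S$ and let $x=ur$. We can describe $x$ by $k$, $r$ and the number of changes of $S$, so $K(x)\le k+l+O(\log n)$. On the other hand, $m(x)^2e_{k,r}(x,x)\le1$ implies $K(x)\ge k+l-O(1)$. Hence $I(x;x)=K(x)+O(1)=a+O(\log n)$. Moreover,
\[
  \log T(x,x)\ge2k+2l-1-K(e_{k,r})\ge b-O(\log n)\,.
\]
Since $|x|=b$, the reverse inequality follows from Theorem~\ref{th:upper}.

For (a), take $a=k$ and $b=n=2k$. Then $r$ is the empty string $\varepsilon$, and the tests $e_{k,\varepsilon}$ are upper semicomputable uniformly in $k$. They are supported on different lengths, so $e=\sum_{k\ge2}e_{k,\varepsilon}/k^2$ is upper semicomputable as well. It is the required test.
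\end{proof}

\section{Tests for conditional independence and causal graphs}\label{sec:graphs}

The hypothesis that $x$ and $y$ are generated independently from a common source $z$ is represented by $m(z)m(x|z)m(y|z)$. Up to a constant factor, this is at most $m(x,z)m(y|z)$. We construct a pathological test by letting $z$ record the number of changes in a pruning process.

\begin{proposition}\label{prop:ci}
There is a test $e$ for $m(x,z)m(y|z)$ such that for every $k\ge1$, some strings $x,z$ of length $k$ satisfy
\[
  K(x|z)\le O(1)\qquad\text{and}\qquad e(x,x,z)=2^k/(4k^2)\,.
\]
The deficiency of $(x,x,z)$ for the hypothesis of conditional independence is $O(1)$.
\end{proposition}

\begin{proof}
Let $Q(x,z)=m(x,z)$ on pairs of strings of length $k$. Call a pair heavy if $m(x|z)>2^{-k}$. Pruning with parameter $k$ ends with a set $S_k$ such that
\[
  \sum_{(x,z)\in S_k}m(x,z)m(x|z)\le2^{-k}+2^{-k}\,,
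\]
where one term accounts for the heavy pairs and one for the rest. Let $e(x,x,z)=2^k/(4k^2)$ if $(x,z)\in S_k$, and let $e$ vanish elsewhere. This is a test, because $\sum_k1/(2k^2)<1$.

Let $z$ be the number of changes during the pruning, written with exactly $k$ bits. From $z$ we can compute $k$ and $S_k$. Not all pairs with second component $z$ are heavy, so there is a first $x$ with $(x,z)\in S_k$, and it satisfies $K(x|z)\le O(1)$. Hence $m(x|z)=\Theta(1)$ and $m(x,x,z)=\Theta(m(z))$, which gives the last claim.
\end{proof}

\emph{Remark.} It matters that the sumtest condition includes a sum over $z$. If one requires $\sum_{x,y}m(x|z)m(y|z)e(x,y,z)\le1$ for each $z$ separately, then the proof of Theorem~\ref{th:upper} applies with $z$ added to all conditions.

\medskip
The example carries over to time series. Consider randomized machines that are given the length of a string $X$, read $X$ from left to right, and write a string $Y$ of the same length, where bit $i$ of $Y$ is written before bit $i+1$ of $X$ is read. Let $m(Y|X{\uparrow})$ be the output probability of a universal machine of this kind. The hypothesis that $Y$ has no influence on $X$ is represented by $m(X)m(Y|X{\uparrow})$; see~\cite[Section~2]{Influence}.

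\begin{corollary}\label{cor:influence}
There is a test for $m(X)m(Y|X{\uparrow})$ which, for every $k\ge1$, is at least $\Omega(2^k/k^2)$ on some pair of strings of length $3k$ with deficiency $O(1)$.
\end{corollary}

\begin{proof}
For $x,z$ of length $k$, let $X=z0^kx$ and $Y=0^kx0^k$. Then $m(X)\le O(m(x,z))$. The probability that the first $2k$ output bits are $0^kx$ depends only on the part $z0^k$ of the input. It is a lower semicomputable semimeasure in $x$ given $z$, so $m(Y|X{\uparrow})\le O(m(x|z))$. We therefore obtain a test by assigning a small constant multiple of $e(x,x,z)$ to $(X,Y)$, and $0$ to pairs that are not of this form.

For the strings of Proposition~\ref{prop:ci}, a fixed machine can write zeros while it reads $z$, then compute and write $x$, and finish with zeros. Thus $m(Y|X{\uparrow})\ge\Omega(1)$, and the deficiency is $O(1)$.
\end{proof}

Now fix a directed acyclic graph $G$ with vertex set $V$, and let $\pa(v)$ be the set of parents of $v$. Consider the hypothesis that each $x_v$ is generated from $x_{\pa(v)}$ by a randomized algorithm with its own random bits. Its universal element is
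\[
  P_G(x)=\prod_{v\in V}m(x_v|x_{\pa(v)})\,.
\]
We write $d_G$ and $T_G$ for its deficiency and its ideal limit. Up to $O(\log n)$, the algorithmic Markov condition of~\cite{JS} says that $d_G(x)$ vanishes.

An \emph{unshielded triple} is a triple $(a,c,b)$ of distinct vertices in which $c$ is adjacent to $a$ and to $b$, while $a$ and $b$ are not adjacent. It is a \emph{collider} if its edges are $a\to c\leftarrow b$. Graphs in which all unshielded triples are colliders are known to express only unconditional independences (compare~\cite{PW}). We need the following form of this fact.

\begin{lemma}\label{lem:graph}
Suppose that every unshielded triple of $G$ is a collider. Then there is a finite list of pairs $(A_i,B_i)$ of disjoint subsets of $V$ such that, for every real function $H$ on subsets of $V$ with $H(\emptyset)=0$,
\begin{multline*}
  \sum_{v\in V}\big[H(\pa(v)\cup\{v\})-H(\pa(v))\big]-H(V)\\
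  =\sum_i\big[H(A_i)+H(B_i)-H(A_i\cup B_i)\big]\,.
\end{multline*}
If all vertices are adjacent to each other, the list can be taken empty.
\end{lemma}

\begin{proof}
We use induction on $|V|$. The empty graph is trivial, and the assumption passes to induced subgraphs. Let $D(G)$ denote the left side.

If $G$ is not connected, split $V$ into non-empty sets $A$ and $B$ with no edges between them. Then $D(G)=D(G[A])+D(G[B])+H(A)+H(B)-H(V)$. We join the lists of the two induced subgraphs and add the pair $(A,B)$.

If $G$ is connected, let $b$ be a vertex without children. Suppose that some other vertex is not adjacent to $b$. Then some vertex $a$ has distance exactly two from $b$, which gives an unshielded triple $(a,c,b)$. It contains the edge $c\to b$, so it is not a collider, a contradiction. Hence $\pa(b)=V\setminus\{b\}$ and $D(G)=D(G-b)$. If all vertices are adjacent, only this case occurs.
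\end{proof}

\begin{theorem}\label{th:graphs}
Let $G$ be a fixed directed acyclic graph.
\begin{enumerate}
\item[(a)] If all vertices are adjacent to each other, then $\log T_G(x)\le O(\log n)$ for all $x\in X_n$.
\item[(b)] If some two vertices are not adjacent and every unshielded triple is a collider, then
\[
  \log T_G(x)\le2d_G(x)+O(\log n)\qquad\text{for all }x\in X_n\,.
\]
There is a test $e$ such that for every $k\ge2$, some $x\in X_{2k}$ has $d_G(x)=k+O(\log k)$ and $\log e(x)\ge2k-O(\log k)$.
\item[(c)] If some unshielded triple is not a collider, there is a test $e$ such that for every $n$, some $x\in X_n$ has $d_G(x)\le O(\log n)$ and $\log e(x)\ge n-O(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first prove the upper bounds. Let $R_t(x)=\prod_vM_t(x_v|x_{\pa(v)})$. By Lemma~\ref{lem:conditional}, $R_t(x)\lesssim P_G(x)$. Apply Lemma~\ref{lem:graph} to $H(A)=\log(M_t(x_\emptyset)/M_t(x_A))$ and to $H(A)=K(x_A)-K(x_\emptyset)$. Using symmetry of information in the second case, we get
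\begin{align*}
  \log\frac{m_t(x)}{R_t(x)}&=\sum_iI_t(x_{A_i};x_{B_i})+O(1)\,,\\
  d_G(x)&=\sum_iI(x_{A_i};x_{B_i})+O(\log n)\,.
\end{align*}
In case (a) the sums are empty, and Proposition~\ref{prop:stage} with $s=0$ gives the claim.

In case (b), let $s_i$ be the number given by Lemma~\ref{lem:settle} for $(A_i,B_i)$, and let $s$ be the largest $s_i$. Every term of the second sum is at least $-O(1)$, so $K(s)\le d_G(x)+O(\log n)$. For all $t\ge s$, the first sum is at most $d_G(x)+O(\log n)$. The bound now follows from Proposition~\ref{prop:stage}.

For the examples we use tuples in which only two or three components are non-empty, and we let the test vanish on all tuples that are not of the specified form. An empty component contributes a factor $\Theta(1)$ to $P_G$. As a part of a condition, it changes another factor by at most a constant factor.

In case (b), take non-adjacent vertices $a,b$ and let $x_a=x_b=u$. Then $P_G(x)=\Theta(m(u)^2)$ and $d_G(x)=I(u;u)+O(1)$. So a constant multiple of the test of Theorem~\ref{th:lower}(a) works.

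In case (c), let $(a,c,b)$ be an unshielded triple that is not a collider. After exchanging $a$ and $b$ if necessary, its edges are $a\leftarrow c\to b$ or $a\to c\to b$. Let $x_a=x_b=u$ and $x_c=z$. Up to a constant factor, $P_G(x)$ equals
\[
  m(z)\,m(u|z)\,m(u|z)\qquad\text{or}\qquad m(u)\,m(z|u)\,m(u|z)\,,
\]
respectively. Both are $O(m(u,z)m(u|z))$. So a constant multiple of the function $e(u,u,z)$ from Proposition~\ref{prop:ci} is a test for $P_G$. For the strings given by that proposition with $k=n$, we have $m(u|z)=\Theta(1)$. By symmetry of information, $m(x)=\Theta(m(u,z))\lesssim P_G(x)$, that is, $d_G(x)\le O(\log n)$.
\end{proof}

\section{Semimeasures with a universal test}\label{sec:universal}

The ideal limit dominates all tests, but it need not be upper semicomputable. We now ask when some test dominates all others. The first theorem applies to $m$, to every $P_G$, and to the semimeasure of Corollary~\ref{cor:influence}: take as points all tuples whose components have a given length.

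\begin{theorem}\label{th:none}
Let $P$ be a lower semicomputable semimeasure. Suppose that for some integer $C$ and infinitely many $N$, there are $2^N$ points $x$ with $P(x)\ge2^{-N}N^{-C}$. Then $P$ has no universal test.
\end{theorem}

\begin{proof}
Suppose that $e$ is universal. Call a rational number $a$ \emph{good} if for infinitely many $N$, at least $2^N$ points satisfy $e(x)<N^a$. Among the $2^N$ points in the assumption, at most half have $e(x)\ge2N^C$, so $C+1$ is good. Since $e$ dominates the constant test $1$, no negative number is good. We obtain a contradiction from the following claim.

\smallskip
\emph{If $a$ is good, then so is $a-1/2$.}
\smallskip

The idea is to remove points of large probability from a set on which $e$ is small, much as in the constructions of co-enumerable sets of small a priori probability in~\cite{Levin13,BP}. Universality forces this process to exhaust the set. So the set has large probability, and $e$ must be even smaller on a part of it.

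The condition $e(x)<N^a$ is enumerable. Hence we can compute numbers $N_1<N_2<\dots$ with $N_j\ge2^{8j}$, and sets $S_j$ of $2^{N_j-1}$ points on which $e<N_j^a$. Since there are $2^{N_j}$ points to choose from, we can let $S_j$ avoid the first $j$ points of a fixed computable ordering. Let $v_j=N_j^{a+1/8}$.

Start with $R=S_j$. Whenever we find a point $x\in R$ with $P(x)>2^{-j}/(v_j|R|)$, we remove this single point from $R$. The final set $R_j$ satisfies $v_j\sum_{x\in R_j}P(x)\le2^{-j}$. Thus
\[
  e'(x)=\sum\left\{v_j:x\in R_j\right\}
\]
is a sumtest. It is upper semicomputable, because for each $x$ we can compute a bound on the indices $j$ with $x\in S_j$. On $R_j$ we have $e'>N_j^{1/8}e$. Since $e$ is universal, $R_j$ is empty for all large $j$.

Fix a large $j$, write $N=N_j$, and list $S_j$ as $x_1,x_2,\dots$ in reverse order of removal. Just before $x_i$ was removed, $R$ had $i$ elements. So $P(x_i)>2^{-j}/(v_ji)\ge N^{-a-1/4}/i$, and the sumtest condition for $e$ gives
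\[
  \sum_{i=1}^{2^{N-1}}\frac{e(x_i)}{i}\le N^{a+1/4}\,.
\]
Let $L=\lfloor N/2\rfloor$. If fewer than $2^L$ points had $e(x)<L^{a-1/2}$, the left side would be at least
\[
  L^{a-1/2}\sum_{i=2^L}^{2^{N-1}}\frac1i\ge\Omega\left(N^{a+1/2}\right).
\]
This is impossible for large $j$, which proves the claim.
\end{proof}

Each use of the claim gains only a polynomial factor. We show that a superpolynomial factor leaves enough room for a universal test.

\begin{theorem}\label{th:exists}
Let $\rho\ge1$ be a computable integer function that eventually exceeds every polynomial. There is a lower semicomputable semimeasure $P$ on strings, with $P(x)\ge\Omega(2^{-|x|}/\rho(|x|))$, that has a universal test.
\end{theorem}

\begin{proof}
We would like to use $\sum_i2^{-i}e^i$, summed over those $e^i$ that are tests. We cannot recognize these indices, and once our own test has been lowered, we cannot raise it to include an index that shows up late. Instead, we raise $P$ wherever $e^i$ is too large. If $e^i$ is a test, this forces it down to a level that we have kept available. Each such episode costs a polynomial factor. Conflicts between indices are settled by priority, in the manner of the states in Friedberg's construction of a maximal set~\cite{Friedberg}.

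\medskip
\emph{Parameters.} For a length $n\ge0$, let $q=q(n)=4(n+2)^3$. Let $r=r(n)$ be the largest positive integer with $q^{2^r}\le\min\{\rho(n),2^n\}$, or $0$ if there is none. Then $r(n)$ is computable and tends to infinity. Initially,
\[
  P(x)=2^{-n}q^{-2^r}\qquad\text{for }|x|=n\,.
\]
We only increase $P$, so the required lower bound holds.

Each length $n$ has a \emph{floor} $f_n$, initially $q^{2^r-1}$, and a set $S_n\subseteq\{1,\dots,r\}$, initially empty. Each $i\in S_n$ has a \emph{threshold} $\theta_{n,i}$. We say that $i\in S_n$ is \emph{done} at stage $t$ if $e^i_t(x)\le\theta_{n,i}$ for all $x$ of length $n$. A length can hold at most one \emph{permit} from each index, and initially it holds none. Each index $i$ has a counter $\ell_i$, initially $0$.

\medskip
\emph{Stage $t\ge1$.} First, for each $i\le t$, check whether the current values of $P$ satisfy
\begin{equation}\label{eq:permit}
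  \sum_{|x|\le\ell_i}P(x)e^i_t(x)<2\,.
\end{equation}
If so, $i$ issues a permit to every length $n\le\ell_i$, and then $\ell_i$ is increased by one.

Next, for each $n\le t$, perform one of the following actions for the least $i\le r(n)$ that allows one, if there is such an $i$.
\begin{itemize}
\item \emph{Admission.} This is allowed if $i\notin S_n$, the length $n$ holds a permit from $i$, and all members of $S_n$ below $i$ are done. Remove all members above $i$ from $S_n$ and add $i$. Set $\theta_{n,i}=f_n$, and then divide $f_n$ by $q$.
\item \emph{Doubling.} This is allowed if $i\in S_n$ is not done and $n$ holds permits from all members of $S_n$. Double $P(x)$ for all $x$ of length $n$ with $e^i_t(x)>\theta_{n,i}$. Cancel all permits held by $n$.
\end{itemize}
Finally, for $|x|=n$, use the current $f_n$ and $S_n$ to define
\[
  b_t(x)=f_n+\sum_{i\in S_n}2^{-i}e^i_t(x)\,.
\]
Let $b_0(x)$ be the initial floor. The function $e=\inf_tb_t$ is upper semicomputable. We show that $e/5$ is a universal test for the final $P$.

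\medskip
\emph{Each length acts finitely often, and $P$ is a semimeasure.} An admission increases the integer $\sum_{i\in S_n}2^{r-i}$. So there are at most $2^r-1$ admissions at length $n$, and all floors and thresholds are at least $1$.

A member that is done stays done as long as it remains in $S_n$. Hence only the most recently admitted member can fail to be done, and it is the largest member. Consider the doublings at length $n$ after an admission of $i$ and before the next admission, and write $\theta=\theta_{n,i}$. Each of them needs a permit from $i$, and $P$ has not changed on length $n$ since this permit was issued. By~\eqref{eq:permit}, the strings about to be doubled have total probability less than $2/\theta\le2$.

The set $\{x:|x|=n,\ e^i_t(x)>\theta\}$ only shrinks with $t$. So a string affected by the $j$-th of these doublings was affected by all the earlier ones. Its initial probability was at least $2^{-2n}$, so $2^{j-1-2n}<2$ and $j\le2n+1$. Thus length $n$ acts finitely often.

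Let $p_n$ be the current total probability of the strings of length $n$. We claim that at all times
\begin{equation}\label{eq:floor}
  f_n\,p_n\le1/(n+2)^2\,.
\end{equation}
Initially the left side is $1/q$. If~\eqref{eq:floor} holds just before an admission with threshold $\theta$, then $p_n\le1/\theta$ at that moment. Until the next admission we have $f_n=\theta/q$ and
\[
  p_n\le\frac1\theta+(2n+1)\frac2\theta=\frac{4n+3}{\theta}\,,
\]
so~\eqref{eq:floor} remains true. Since $f_n\ge1$, it follows that $\sum_np_n\le1$.

\medskip
\emph{The function $e/5$ is a sumtest.} We claim that for every $i$, at the end of every stage $t$,
\begin{equation}\label{eq:cost}
  \sum\left\{P(x)e^i_t(x):i\in S_{|x|}\right\}\le4\,.
\end{equation}
If $i$ has never issued permits, the sum is empty. Otherwise, consider the last time it did. Let $n$ be a length with $i\in S_n$ now. It received a permit from $i$ before the admission, and $\ell_i$ never decreases, so $n$ was also included at the last issue. Suppose that a doubling has occurred at $n$ since then. After the first such doubling, $n$ holds no permit from $i$, so $i$ cannot have been admitted later. Therefore $i$ has been in $S_n$ ever since, and it has blocked all further doublings at $n$. Thus every $P(x)$ in~\eqref{eq:cost} has been doubled at most once since~\eqref{eq:permit} was verified, which proves the claim.

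For any $N$, take a stage $t$ after which no length $n\le N$ acts. By~\eqref{eq:floor} and~\eqref{eq:cost}, the final $P$ satisfies
\[
  \sum_{|x|\le N}P(x)e(x)\le\sum_{|x|\le N}P(x)b_t(x)\le1+4\sum_{i\ge1}2^{-i}=5\,.
\]

\emph{The function $e$ dominates every test.} Call an index \emph{active} if it issues permits infinitely often. An active index issues permits to every length infinitely often. Any other index issues permits to only finitely many lengths.

Let $e^i$ be a test for the final $P$. Then $i$ is active: otherwise $\ell_i$ is eventually constant, and the finite sum in~\eqref{eq:permit} converges to a value at most $1$, so $i$ would issue permits again. Let $n$ be so large that $r(n)\ge i$ and that no inactive index below $i$ ever issues a permit to $n$. Consider a stage $t\ge n$, later than all actions of length $n$, at which $n$ holds permits from all active indices up to $i$.

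At this stage, every member $j\le i$ of $S_n$ is done. Otherwise $j$ would be the largest member, so all members would be active and at most $i$, and a doubling would be allowed. Moreover $i\in S_n$, since otherwise its admission would be allowed. So $i$ remains in $S_n$ forever and is done.

Let $t_0$ be the stage of the last admission of $i$ to $S_n$, let $\theta$ be its threshold, and let $|x|=n$. Since $i$ is done, $e^i(x)\le\theta$. For $u<t_0$, the floor at stage $u$ is at least $\theta$, so $b_u(x)\ge e^i(x)$. For $u\ge t_0$ we have $b_u(x)\ge2^{-i}e^i(x)$. Hence $e(x)\ge2^{-i}e^i(x)$ for all sufficiently long $x$. On the finitely many remaining strings, $e\ge1$ and $e^i$ is finite. Thus $e$ dominates $e^i$.
\end{proof}

\begin{corollary}\label{cor:threshold}
For a computable integer function $\rho\ge1$, the following are equivalent.
\begin{itemize}
\item Some lower semicomputable semimeasure with $P(x)\ge\Omega(2^{-|x|}/\rho(|x|))$ has a universal upper semicomputable sumtest.
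\item The function $\rho$ eventually exceeds every polynomial.
\end{itemize}
\end{corollary}

\begin{proof}
The second statement implies the first by Theorem~\ref{th:exists}. If the second fails, then $\rho(N)\le N^C$ for some $C$ and infinitely many $N$. Theorem~\ref{th:none} then applies, with exponent $C+1$, to the strings of these lengths.
\end{proof}

\end{document}
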